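# Flat Bundles Suffice for Message Diffusion on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion on a vector bundle is a basic operation of sheaf neural networks. Bundle Neural Networks (BuNNs) make it affordable at long range by allowing only flat bundles, whose heat kernel is the graph heat kernel in rotated coordinates. This appears to discard holonomy. We prove that it can be recovered at polylogarithmic cost in depth. On every graph, the heat kernel of every $d$-dimensional bundle is computed to high accuracy by a network of polylogarithmic depth whose only non-local operation is ordinary heat diffusion on that graph. One network, of width $d^2$ times a polylogarithmic factor, serves all graphs up to a given size and all bundles on them. The proof is a black-box reduction from connection Laplacians to the Laplacian of the underlying graph. We also show that, at fixed accuracy, one BuNN layer of width $O(d+\log n)$ approximates every operator dominated by the heat kernel of an $n$-node graph. In contrast, message passing with a virtual node needs polynomial size to simulate bundles, and flat diffusion needs polynomial size to simulate general sheaves.

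## 1 Introduction

Sheaf Neural Networks (Hansen & Gebhart, 2020; Bodnar et al., 2022) transform a message as it crosses an edge. When the transformations are orthogonal they form a vector bundle, and features evolve under the connection Laplacian of Singer & Wu (2012). Simulating this evolution by message passing takes a number of layers polynomial in the diffusion time. Using the heat kernel directly avoids the depth, but the kernel changes whenever the bundle does.

Bamberger et al. (2025) addressed this by restricting to *flat* bundles. Their Bundle Neural Networks rotate the features at each node, apply the fixed heat kernel of the graph, and rotate back. The apparent price is *holonomy*, the transformation that a vector undergoes around a cycle. Flat bundles have none, while in general it determines which signals survive diffusion. Later work has both adopted flatness (Ribeiro et al., 2026) and asked whether sheaf networks use holonomy (Grover & Bourgerie, 2026). The universality theorem for BuNNs does not determine the price of flatness, since it uses width proportional to the number of nodes and an identifier for every node in the dataset.

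We show that the price is small. Logarithmically many graph heat kernels, computed once, supply all the long-range communication needed to diffuse on any bundle over that graph. No assumption is made on curvature, expansion or geometry.

Our **contributions** are:

- We construct a sum of flat heat kernels that preconditions any shifted connection Laplacian. Its condition number is polylogarithmic, with a bound independent of the bundle and its dimension (Section 3).
- We give one network of polylogarithmic depth, without positional encodings, that computes the heat kernel of every bundle on every graph up to a given size (Section 4.1).
- We identify the linear maps that a BuNN layer with bounded weights approximates, and show that logarithmic width suffices for all of them (Section 4.2).
- We prove that a virtual node cannot replace message diffusion, and that general sheaves cannot replace bundles (Section 4.3).

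## 2 Background

**Graphs.** Let $\mathsf G=(\mathsf V,\mathsf E)$ have $n$ nodes, no loops or isolated nodes, symmetric weights $w_{uv}\ge0$ and degrees $d_v=\sum_u w_{uv}$. Put $P(u,v)=w_{uv}/d_u$ and $\mathcal L=I-P$. We say that $\mathsf G$ has *size at most $N$* if $\sum_v d_v\le N\min_v d_v$. This implies $2\le n\le N$, and an unweighted graph has size at most $n^2$. Throughout, $K=1+\ln N$.

Signals carry the inner product $\langle x,y\rangle=\sum_v d_v x_v^Ty_v$. Adjoints, norms and the order $\preceq$ of operators refer to it. Scalar operators act on each channel separately. We write $T(u,v)$ for a block of $T$, and $\|T(u,v)\|$ for its Euclidean operator norm. All implied constants are absolute.

**Vector bundles.** A $d$-dimensional bundle $\mathcal B$ assigns matrices $O_{uv}=O_{vu}^T\in\mathbb R^{d\times d}$ to the edges. They are usually orthogonal, but we only require $\|O_{uv}\|\le1$. Put $P_{\mathcal B}(u,v)=P(u,v)O_{uv}$. The connection Laplacian $\mathcal L_{\mathcal B}=I-P_{\mathcal B}$ is self-adjoint with spectrum in $[0,2]$. Plane rotations give magnetic Laplacians, and setting some $O_{uv}$ to zero gives the Dirichlet Laplacian of any set of nodes.

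The heat kernels and resolvents are
$$\mathcal H(t)=e^{-t\mathcal L},\quad \mathcal H_{\mathcal B}(t)=e^{-t\mathcal L_{\mathcal B}},\quad R_\tau=(I+\tau\mathcal L)^{-1},\quad R^{\mathcal B}_\tau=(I+\tau\mathcal L_{\mathcal B})^{-1}.$$
Summing over walks gives the classical domination inequalities
$$\|P_{\mathcal B}^k(u,v)\|\le P^k(u,v),\quad \|\mathcal H_{\mathcal B}(t,u,v)\|\le \mathcal H(t,u,v),\quad \|R^{\mathcal B}_\tau(u,v)\|\le R_\tau(u,v).\tag{1}$$

**Flat bundles and BuNNs.** A bundle is flat if $O_{uv}=O_u^TO_v$ for orthogonal node maps $O_v$. A linear BuNN layer has blocks $\mathcal H(t,u,v)\,O_u^TWO_v$. As in the universality theorem of Bamberger et al. (2025), we allow a linear encoder and decoder shared by all nodes. The width of the layer is the dimension of its flat bundle.

**Lemma 2.1.** *Let $\Phi_v,\Psi_v\in\mathbb R^{r\times d}$ have norm at most $1$, and let $\gamma\ge0$. The operator with blocks $\gamma\,\mathcal H(t,u,v)\Psi_u^T\Phi_v$ is a linear BuNN layer of width $2(r+d)$, with $\|W\|=\gamma$ and with encoder and decoder of norm $1$.*

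All proofs are in Appendix B.

## 3 From flat bundles to all bundles

In this section we approximate the Green operator of an arbitrary bundle by flat layers. We then compare the construction with earlier methods.

**Heat quotients.** Let $s$ be a positive function on the nodes, and let $B_v\in\mathbb R^{d\times r}$ satisfy $\|B_v\|\le s_v$. Diffuse the columns of $B$ on the bundle, diffuse $s$ on the graph, and divide:
$$F_v=\frac{(R^{\mathcal B}_\tau B)_v}{(R_\tau s)_v}.$$
We also write $F$ for the operator $(Fy)_v=F_vy_v$. Flat diffusion through such a quotient cannot greatly overshoot diffusion on the bundle.

**Lemma 3.1.** *We have $\|F_v\|\le1$ and $FR_\tau F^*\preceq c\,R^{\mathcal B}_\tau$. Here $c=1$ if $r=1$, and $c=2+\lceil\log_2(1+\tau)\rceil$ for arbitrary $r$.*

**Random sources.** For a lower bound, the quotients must detect every slowly decaying field. We use heavy-tailed sources, so that a few large ones stand out from the cancellation among the rest. Independently at each node, draw a uniform unit vector $\xi_v\in\mathbb R^d$ and an independent number $\sigma_v$ with $\Pr(\sigma_v>a)=1/a$ for $a\ge1$. Define the vector field
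$$f=\frac{R^{\mathcal B}_\tau(\sigma\xi)}{K+R_\tau\sigma}.\tag{2}$$
This is a heat quotient with $r=1$ and $s=K+\sigma$.

**Proposition 3.2.** *Let $\tau=2^j$ for an integer $j\ge0$, and let $F$ be multiplication by the field (2). Then*
$$\frac{(R^{\mathcal B}_\tau)^2}{750K^2d}\preceq\mathbb E\,[FR_\tau F^*]\preceq\frac{j+3}{d}\,R^{\mathcal B}_\tau .$$

**The preconditioner.** For each $j=0,\dots,J$, draw $D$ fields $f_{ja}$ from (2) with $\tau=2^j$, all independently. Let $F_{ja}$ be the corresponding operators, and set
$$S_j=\sum_{i=0}^j2^i\mathcal H(2^i),\qquad C_J=\frac dD\sum_{j=0}^J\sum_{a=1}^DF_{ja}S_jF_{ja}^*,\qquad G_J=(\mathcal L_{\mathcal B}+2^{-J}I)^{-1}.$$
Grouping terms by diffusion time and using Lemma 2.1, we see that $C_J$ is a sum of $J+1$ BuNN layers, each diffusing at most $D(J+1)$ scalar channels.

**Theorem 3.3.** *Let $\mathcal B$ be any $d$-dimensional bundle on a graph of size at most $N$, and let $0<\delta<1$. If $D\ge18000K^2d\ln(2Nd/\delta)$, then with probability at least $1-\delta$,*
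$$\frac{G_J}{36000K^2}\preceq C_J\preceq8(J+3)^2\,G_J .$$

At time scale $t=2^J$, the condition number is therefore $O(\log^2N\log^2(2t))$, whatever the bundle.

**Comparison with Laplacian solvers.** Kyng et al. (2016) solve connection Laplacian systems in nearly linear time. They eliminate nodes and sparsify, producing a chain of new operators that depend on the bundle. Fanuel & Bardenet (2022) precondition a magnetic Laplacian by a sparser one. For $O_{uv}=\pm1$, Gremban (1996) gives a reduction to an ordinary Laplacian, but on a double cover that depends on the signs.

To our knowledge, no reduction with polylogarithmic overhead to the Laplacian of the *same* graph was known, even for $d=2$. Such a reduction lets one stored eigendecomposition or fast transform serve every bundle. On a discrete torus, for example, it gives a preconditioner based on the fast Fourier transform, with a guarantee for every gauge field and every Dirichlet domain. The related Fourier acceleration method of lattice gauge theory (Katz et al., 1988) relies on fixing a smooth gauge.

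**Comparison with other methods.** Narasimhan & Ramanan (1961) showed that every metric connection on a compact manifold is a projection of a trivial one. Projection does not commute with exponentiation, so this does not reproduce heat kernels.

Several of our ingredients have precedents. Quotients of vector and scalar diffusions appear in the Vector Heat Method (Sharp et al., 2019), where they approximate parallel transport at short times. The form of $C_J$ follows multilevel and auxiliary space preconditioning (Bramble et al., 1990; Xu, 1996). Adaptive multigrid also builds its coarse spaces from smoothed random vectors (Brezina et al., 2004). The law of $\sigma$ is that of precision sampling (Andoni et al., 2011). The new steps are the operator inequalities above, which hold on all graphs and at all scales.

## 4 Expressivity of flat diffusion

### 4.1 One network for all bundles

The fields (2) are defined through the very resolvent that we wish to compute. However, the preconditioner at scale $2^j$ is good enough to compute the fields at scale $2^{j+1}$. A network can therefore build its own bundle maps. Li et al. (2013) use a similar sequence of shifts for row sampling.

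**Definition 4.1.** A *flat diffusion network* alternates continuous node updates, identical at all nodes, with layers of two kinds. A *diffusion layer* applies one graph heat kernel $\mathcal H(s)$ to some channels. A *local layer* applies $\mathcal L$ or $\mathcal L_{\mathcal B}$ to some channels. Other channels pass unchanged. The width is the largest number of scalar channels at a node.

This is a BuNN with skip connections and general node updates, together with one-hop steps. These steps are its only access to $\mathcal B$.

**Theorem 4.2.** *Let $N\ge2$, $d\ge1$, $t\ge1$ and $\epsilon,\delta\in(0,\frac12)$, and put $\Lambda=\log(Ndt/(\epsilon\delta))$. There is a flat diffusion network of depth $O(\Lambda^5)$ and width $O(d^2\Lambda^7)$, using i.i.d. random node features, with the following property. For every graph of size at most $N$ and every $d$-dimensional bundle $\mathcal B$ on it, with probability at least $1-\delta$ the network computes a linear map $T$ of its input such that*
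$$\|T-\mathcal H_{\mathcal B}(t)\|\le\epsilon .$$
*Its diffusion times are $1,2,4,\dots,2^{\lceil\log_2t\rceil}$, and its node updates use only arithmetic operations and maxima. A network with the same bounds achieves $(1-\epsilon)R^{\mathcal B}_t\preceq T\preceq R^{\mathcal B}_t$.*

The weights depend only on $N,d,t,\epsilon,\delta$. If the bundle maps may instead be chosen freely at each node, as injective positional encodings permit, the local layers and all nonlinearities can be removed.

**Corollary 4.3.** *Fix a $d$-dimensional bundle on a graph of size at most $N$ in which every node has at most $\Delta$ neighbours. For $t\ge1$ and $\epsilon\in(0,\frac12)$, some linear BuNN with linear skip connections is within $\epsilon$ of $\mathcal H_{\mathcal B}(t)$ in operator norm, and has*
$$\text{depth }O\big(\log N\,\log^2(2t)\,\log^2(1/\epsilon)\big),\qquad\text{width }O\big(d\Delta+d\log^3(Nd)\log(2t)\big).$$

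### 4.2 A single layer

Call $T$ *dominated at time $t$* if $\|T(u,v)\|\le\mathcal H(t,u,v)$ for all $u,v$. Every linear BuNN layer whose weight matrix, encoder and decoder have norm at most $1$ is dominated. The next theorem is an approximate converse.

**Theorem 4.4.** *Let $T$ have $d\times d$ blocks and be dominated at time $t$, and let $0<\epsilon<1$. Then $T$ is within $\epsilon$, in operator norm, of one linear BuNN layer with diffusion time $t$, width $O((d+\log n)/\epsilon^4)$ and $\|W\|\le1/\epsilon$. Its encoder and decoder have norm $1$.*

By (1), this covers every bundle heat kernel, and $T$ need not be self-adjoint. For fixed accuracy and $d$, it reduces the width of the construction of Bamberger et al. (2025) on this class from linear to logarithmic. Unlike Theorem 4.2, it needs the target operator in order to choose the bundle maps, and its width is polynomial in $1/\epsilon$.

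### 4.3 Negative results

Let $\mathsf G_r$ be the disjoint union of $r$ cycles of length $4r$, so that $n=4r^2$. For a general sheaf $\mathcal F$, we use the Laplacian of Hansen & Ghrist (2019), normalized by degree:
$$(\mathcal L_{\mathcal F}x)_u=\frac1{d_u}\sum_{e=\{u,v\}}\mathcal F_{u\trianglelefteq e}^T(\mathcal F_{u\trianglelefteq e}x_u-\mathcal F_{v\trianglelefteq e}x_v).$$

**Proposition 4.5.** *Consider approximation with error at most $1/5$ on all inputs of norm $1$.*

*(a) Suppose a continuous message passing network approximates $\mathcal H(6r^2)$ on $\mathsf G_r$, using $L$ rounds and $q$ scalar global averages in total. Then $L>r$ or $q\ge r$, whatever its width and positional encodings.*

*(b) On the complete graph with $n=4r^2$ nodes, there is a two-dimensional sheaf $\mathcal F$ whose restriction maps are nonzero orthogonal projections, and a time $t\le n^2$, with the following property. Any flat diffusion network that approximates $e^{-t\mathcal L_{\mathcal F}}$, using $\mathcal L_{\mathcal F}$ in place of $\mathcal L_{\mathcal B}$, has depth times width at least $\sqrt n/2$.*

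Both statements hold for every fixed value of any random node features.

## 5 Conclusion

We showed that flatness costs only polylogarithmic depth. The heat kernel of a graph, combined with node maps that a network can compute for itself, is enough to simulate diffusion on every vector bundle over that graph. This justifies the main design choice of BuNNs, and it reduces connection Laplacian systems to scalar diffusion on the same graph. The corresponding statements for virtual nodes and for general sheaves are false.

## A Limitations and future work

Our results concern what networks can compute in exact arithmetic, and do not address training. The constants and logarithmic exponents are large, and we do not bound the weights in Theorem 4.2 or Corollary 4.3. We do not improve the sequential running time of Kyng et al. (2016). We do not know whether a flat preconditioner of comparable width can have constant condition number.

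## B Proofs

### B.1 Flat layers: proof of Lemma 2.1

The standard dilation
$$O_v'=\begin{pmatrix}\Phi_v&(I-\Phi_v\Phi_v^T)^{1/2}\\(I-\Phi_v^T\Phi_v)^{1/2}&-\Phi_v^T\end{pmatrix}$$
is orthogonal. Define $O_v''$ from $\Psi_v$ in the same way, and put $O_v=O_v'\oplus O_v''$. The encoder writes into the first $d$ coordinates of the first summand. The matrix $W$ copies the first $r$ coordinates of the first summand, multiplied by $\gamma$, to those of the second, and is zero otherwise. The decoder reads the first $d$ coordinates of the second summand. The resulting block is $\gamma\,\mathcal H(t,u,v)\Psi_u^T\Phi_v$. ∎

### B.2 The preconditioner: proofs of Section 3

Fix $\tau>0$ and drop it from the notation for resolvents. Put $Q=\frac\tau{1+\tau}P$ and $Q_{\mathcal B}=\frac\tau{1+\tau}P_{\mathcal B}$, and let
$$M=R^{-1}=(1+\tau)(I-Q),\qquad M_{\mathcal B}=(R^{\mathcal B})^{-1}=(1+\tau)(I-Q_{\mathcal B}).$$
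Write $\|y\|_M^2=\langle y,My\rangle$, and similarly for $M_{\mathcal B}$.

We use the classical ground state identity. For a self-adjoint operator $T$, a field $x$ and a scalar function $\eta$,
$$\langle\eta x,(I-T)\eta x\rangle=\langle\eta^2x,(I-T)x\rangle+\frac12\sum_{u,v}d_u(\eta_u-\eta_v)^2\,x_u^TT(u,v)x_v.\tag{3}$$
It follows by expansion, since $d_ux_u^TT(u,v)x_v$ is symmetric in $u,v$. In particular, for scalar $h$,
$$\|\eta h\|_M^2=\langle\eta^2h,Mh\rangle+\frac\tau2\sum_{u,v}w_{uv}(\eta_u-\eta_v)^2h_uh_v.\tag{4}$$

**Proof of Lemma 3.1.** Put $X=R^{\mathcal B}B$ and $g=Rs$. By (1), $\|X_v\|\le g_v$, so $\|F_v\|\le1$. It suffices to prove $\|Fy\|_{M_{\mathcal B}}^2\le c\|y\|_M^2$ for all $y$. Indeed, this bounds the squared norm of $M_{\mathcal B}^{1/2}FM^{-1/2}$ by $c$, and the same bound for its adjoint is the claim. Put $\eta=y/g$, so that $Fy=X\eta$.

*The case $r=1$.* By (3),
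$$\|X\eta\|_{M_{\mathcal B}}^2=\sum_vd_v\eta_v^2X_v^TB_v+\frac\tau2\sum_{u,v}w_{uv}(\eta_u-\eta_v)^2X_u^TO_{uv}X_v.$$
We have $X_v^TB_v\le g_vs_v$ and $X_u^TO_{uv}X_v\le g_ug_v$. By (4), the right side is at most $\|\eta g\|_M^2=\|y\|_M^2$.

*Arbitrary $r$.* Let $z=X\eta$ and $e=\langle y,(I-Q)y\rangle$. For $k\ge1$, put
$$B^{(k)}=(I-Q_{\mathcal B}^k)X=\frac1{1+\tau}\sum_{i<k}Q_{\mathcal B}^iB,\qquad s^{(k)}=(I-Q^k)g=\frac1{1+\tau}\sum_{i<k}Q^is.$$
Then $\|B^{(k)}_u\|\le s_u^{(k)}$ by (1), and
$$((I-Q_{\mathcal B}^k)z)_u=B_u^{(k)}\eta_u+\sum_vQ_{\mathcal B}^k(u,v)X_v(\eta_u-\eta_v).$$
The numbers $s_u^{(k)}$ and $Q^k(u,v)g_v$, for $v\in\mathsf V$, add up to $g_u$. Cauchy–Schwarz therefore gives
$$\|(I-Q_{\mathcal B}^k)z\|^2\le\sum_ud_ug_u\Big(s_u^{(k)}|\eta_u|^2+\sum_vQ^k(u,v)g_v|\eta_u-\eta_v|^2\Big)\le2\langle y,(I-Q^k)y\rangle\le2ke.$$
The second inequality is (3) for $T=Q^k$ and $x=g$, applied to each coordinate of $\eta$. The third uses $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$.

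Iterating $1-\lambda=\frac12(1-\lambda^2)+\frac12(1-\lambda)^2$ gives
$$1-\lambda=2^{-\ell}(1-\lambda^{2^\ell})+\sum_{i=0}^{\ell-1}2^{-i-1}(1-\lambda^{2^i})^2.$$
Applied to $Q_{\mathcal B}$, this yields $\langle z,(I-Q_{\mathcal B})z\rangle\le2^{1-\ell}\|z\|^2+\ell e$. Also $\|z\|^2\le\|y\|^2\le(1+\tau)e$. Taking $\ell=\lceil\log_2(1+\tau)\rceil$ gives the bound $(\ell+2)e$. Multiply by $1+\tau$ to finish. ∎

Call a positive function $h$ *excessive* if $Qh\le h$, or equivalently $Mh\ge0$. Sums and positive multiples of excessive functions are excessive.

**Lemma B.1.** *Let $h,h'$ be excessive.*

1. *If $g$ is a random excessive function and $\mathbb E[1/g]$ is finite, then $\bar g=1/\mathbb E[1/g]$ is excessive. In particular, $hh'/(h+h')$ is excessive.*
2. *$\|h\|_M^2\le(\max h)\sum_vd_vh_v$.*
3. *If $h\le ch'$, then $\|(h/h')y\|_M^2\le2c^2\|y\|_M^2$ for every scalar function $y$.*

*Proof.* (1) Fix $u$ and put $\theta=\bar g_u/g_u$, so that $\mathbb E\theta=1$. Cauchy–Schwarz gives $\bar g_v\le\mathbb E[\theta^2g_v]$ for every $v$. Hence $(Q\bar g)_u\le\mathbb E[\theta^2g_u]=\bar g_u$. For the last assertion, let $g$ be uniform on $\{h,h'\}$.

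(2) Since $Mh\ge0$ and $M1=1$, we have $\langle h,Mh\rangle\le(\max h)\langle1,Mh\rangle=(\max h)\langle1,h\rangle$.

(3) For excessive functions, both terms of (4) are nonnegative. Apply (4) to the pair $(\eta,h)$ with $\eta=y/h'$. Its first term is at most $c^2$ times the first term for the pair $(y/h,h)$. Its second term is at most $c^2$ times the second term for the pair $(\eta,h')$. Each is therefore at most $c^2\|y\|_M^2$. ∎

**Proof of Proposition 3.2.** All operators split over connected components, so we may assume that $\mathsf G$ is connected.

*Upper bound.* Condition on $\sigma$, and view $\xi$ as one vector in $\mathbb R^{nd}$. Let $B_v\in\mathbb R^{d\times nd}$ be $\sigma_v$ times the projection onto block $v$. Let $\hat F$ be the heat quotient of $B$ and $s=K+\sigma$. Then $f_v=\hat F_v\xi$. Since $\mathbb E[\xi\xi^T]=I/d$, we get $\mathbb E_\xi[FRF^*]=\hat FR\hat F^*/d$. Lemma 3.1 applies with $c=j+3$.

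For the lower bound, we represent $R^{\mathcal B}\phi$ exactly as $\mathbb E[fy]$, where $y$ is a random scalar function of small energy.

*Step 1: the normalization.* Put $p_z(u)=R(u,z)>0$, and
$$g=K+\sum_z\sigma_zp_z,\qquad\bar g=1/\mathbb E[1/g].$$
The functions $p_z$, $g$ and $\bar g$ are excessive. With probability at least $1/2$, every $\sigma_z$ is at most $2N$. Conditioned on this event, each has mean $\ln(2N)/(1-\frac1{2N})\le\frac43K$. Since $\sum_zp_z=1$, the conditional mean of $g(u)$ is at most $\frac73K$. Jensen's inequality gives $\mathbb E[1/g]\ge3/(14K)$, and so $\bar g\le5K$.

*Step 2: an exact identity.* Define
$$x_z=(\sigma_z-1)p_z,\qquad a_z=\bar g\,x_z/g.$$
We claim that
$$\mathbb E\Big[\frac{\sigma_za_z(u)}{g(u)}\Big]=1\quad\text{for all }u,z.\tag{5}$$
Condition on all sources except $\sigma_z$, and write $g(u)=b+p\sigma_z$ with $p=p_z(u)$. The density of $\sigma_z$ is $\sigma^{-2}$ on $[1,\infty)$. Integration by parts gives
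$$\mathbb E_{\sigma_z}\frac{\sigma_z(\sigma_z-1)p}{g(u)^2}=\int_1^\infty\Big(1-\frac1\sigma\Big)\frac{p\,d\sigma}{(b+p\sigma)^2}=\int_1^\infty\frac{\sigma^{-2}\,d\sigma}{b+p\sigma}=\mathbb E_{\sigma_z}\frac1{g(u)}.$$
Averaging over the other sources and multiplying by $\bar g(u)$ proves (5).

*Step 3: the energy of $a_z$.* Write
$$a_z=\frac{\bar g+x_z}{g}\,h_z,\qquad h_z=\frac{\bar g\,x_z}{\bar g+x_z}.$$
Almost surely $x_z$ is positive, so $\bar g+x_z$ and $h_z$ are excessive. Moreover, $\bar g+x_z\le5g$ and $h_z\le\min(5K,\sigma_zp_z)$. Parts (3) and (2) of Lemma B.1 give
$$\|a_z\|_M^2\le50\|h_z\|_M^2\le250K\sum_ud_u\min(5K,\sigma_zp_z(u)).$$
For $0<p\le b$, we have $\mathbb E\min(b,\sigma_zp)=p(1+\ln(b/p))$. By reversibility, $\nu(u)=d_up_z(u)/d_z$ is a probability distribution. Jensen's inequality gives
$$\sum_u\nu(u)\ln\frac1{p_z(u)}\le\ln\frac{\sum_ud_u}{d_z}\le\ln N.$$
Since $\ln(5K)\le2K$, it follows that
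$$\mathbb E\|a_z\|_M^2\le250K\,d_z\,(K+\ln(5K))\le750K^2d_z.\tag{6}$$

*Step 4: duality.* Given a field $\phi$, put $y=d\sum_z(\xi_z^T\phi_z)a_z$. Average first over $\xi$, and then use (5) and (6):
$$\mathbb E[f_uy_u]=\sum_zR^{\mathcal B}(u,z)\phi_z\,\mathbb E\frac{\sigma_za_z(u)}{g(u)}=(R^{\mathcal B}\phi)_u,$$
$$\mathbb E\|y\|_M^2=d\sum_z|\phi_z|^2\,\mathbb E\|a_z\|_M^2\le750K^2d\,\|\phi\|^2.$$
For an arbitrary field $\psi$, take $\phi=R^{\mathcal B}\psi$. By Cauchy–Schwarz,
$$\|\phi\|^2=\langle\psi,R^{\mathcal B}\phi\rangle=\mathbb E\langle F^*\psi,y\rangle\le\big(\mathbb E\langle\psi,FRF^*\psi\rangle\big)^{1/2}(750K^2d)^{1/2}\|\phi\|.$$
This is the lower bound. ∎

**Proof of Theorem 3.3.** For $\lambda\in[0,2]$, let $\gamma_j=(\lambda+2^{-j})^{-1}$. We need two scalar estimates:
$$\gamma_J\le3\sum_{j=0}^J\frac{2^j}{(1+2^j\lambda)^2},\qquad\frac{\gamma_j}8\le\sum_{i=0}^j2^ie^{-2^i\lambda}\le4\gamma_j.\tag{7}$$
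The first follows by telescoping, since $\gamma_0\le3/(1+\lambda)^2$ and $\gamma_j-\gamma_{j-1}\le2^j/(1+2^j\lambda)^2$.

The second sum is at most $2\int_0^{2^j}e^{-s\lambda}ds\le2\min(2^j,1/\lambda)\le4\gamma_j$. If $\lambda\le1$, the largest $i\le j$ with $2^i\lambda\le1$ contributes at least $\gamma_j/(2e)$ to it. If $\lambda>1$, the term $i=0$ contributes at least $e^{-2}\ge\gamma_j/8$. This proves (7).

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent operators $0\preceq Z_i\preceq I$ on an $m$-dimensional space satisfy $\mu I\preceq\sum_i\mathbb EZ_i\preceq\mu'I$. Then $\frac\mu2I\preceq\sum_iZ_i\preceq2\mu'I$, except with probability at most $2me^{-\mu/8}$.

Take
$$Z_{ja}=G_J^{-1/2}F_{ja}(2^jR_{2^j})F_{ja}^*G_J^{-1/2}.$$
Since $2^jR^{\mathcal B}_{2^j}=G_j\preceq G_J$, the case $r=1$ of Lemma 3.1 gives $0\preceq Z_{ja}\preceq I$. By Proposition 3.2 and the first estimate in (7), we may take
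$$\mu=\frac D{2250K^2d},\qquad\mu'=\frac{D(J+3)^2}d.$$
The failure probability is at most $2nd\,e^{-\mu/8}\le\delta$. The second estimate in (7) says that $\frac18\,2^jR_{2^j}\preceq S_j\preceq4\cdot2^jR_{2^j}$. Substituting this and multiplying by $d/D$ proves the theorem. ∎

### B.3 Deep networks: proofs of Section 4.1

We use two classical facts.

**Chebyshev iteration.** Suppose $A\succ0$ and $\alpha A^{-1}\preceq C\preceq\beta A^{-1}$, with $\alpha>0$. For $0<\eta<\frac12$, there is a polynomial $\pi$ of degree $O(\sqrt{\beta/\alpha}\log(1/\eta))$, depending only on $\alpha,\beta,\eta$, such that $1-\eta\le x\pi(x)\le1$ on $[\alpha,\beta]$. Evaluating at $A^{1/2}CA^{1/2}$ gives
$$(1-\eta)A^{-1}\preceq\pi(CA)C\preceq A^{-1}.$$
Horner's rule applies this operator with one use of $A$ and $C$ per degree, storing $O(1)$ fields.

**Rational approximation** (Saff et al., 1975; see also Orecchia et al., 2012). There are absolute constants $c,c'>0$ such that, for every $m\ge1$, some polynomial $p$ of degree at most $m$ satisfies
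$$|e^{-x}-p((1+x/m)^{-1})|\le c'e^{-cm}\quad\text{for all }x\ge0.$$

**Proof of Theorem 4.2.** Put $J=\lceil\log_2t\rceil$, $\alpha=1/(36000K^2)$ and $\beta=8(J+3)^2$. Choose $D=O(d\Lambda^3)$ as in Theorem 3.3, with failure probability $\delta/(2J+2)$. The random node features are the pairs $(\sigma_v,\xi_v)$ for all $D(J+1)$ fields. With probability at least $1-\delta$, both of the following hold:

- $\alpha G_j\preceq C_j\preceq\beta G_j$ for every $j\le J$;
- every source $\sigma_v$ is at most $\Sigma=2ND(J+1)/\delta$.

We work on this event. It concerns the exact fields (2), so it does not depend on the computation. Put $\zeta=\alpha/(72d\,2^J)$.

*Approximate fields give a solver.* Suppose the network stores fields $\tilde f_{ia}$, for $i\le j$, that are within $\zeta$ of $f_{ia}$ at every node. Let $\tilde C_j$ be the preconditioner built from them. Since $|f_{ia}|\le1$ pointwise and $\|S_i\|\le2^{i+1}$,
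$$\|\tilde C_j-C_j\|\le3\zeta d\sum_{i\le j}2^{i+1}\le\alpha/6.$$
As $G_j\succeq I/3$, we obtain $\frac\alpha2G_j\preceq\tilde C_j\preceq2\beta G_j$.

For $\tau\in[2^j,2^{j+1}]$, the operator $A=\mathcal L_{\mathcal B}+\tau^{-1}I$ satisfies $G_j\preceq A^{-1}\preceq2G_j$. Hence $\frac\alpha4A^{-1}\preceq\tilde C_j\preceq2\beta A^{-1}$. Applying $\tilde C_j$ takes $j+1$ diffusion layers, and applying $A$ takes one local layer. Chebyshev iteration therefore applies $R_\tau^{\mathcal B}=A^{-1}/\tau$ with relative error $\eta$ in
$$O\big(K(J+3)^2\log(1/\eta)\big)\tag{8}$$
layers, using $O(D(J+1))$ working channels.

For $\tau\le1$, no stored fields are needed, because $I+\tau\mathcal L_{\mathcal B}$ has spectrum in $[1,3]$. The graph resolvent $R_{2^j}$ is also applied within the bound (8), using the preconditioner $S_j$ and (7).

*The solver gives the next fields.* We construct the fields for $j=0,\dots,J$ in order. At stage $j$, the previous step supplies solvers for $R^{\mathcal B}_{2^j}$ and $R_{2^j}$. Use them, with $\eta=\zeta/(2\Sigma\sqrt N)$, to compute the numerator $x$ and denominator $g$ of each field (2).

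Both right-hand sides have norm at most $\Sigma(\sum_ud_u)^{1/2}$. The error at a node $v$ is thus at most $\eta\Sigma(\sum_ud_u/d_v)^{1/2}\le\zeta/2$. Replace the computed denominator $\tilde g$ by $\max(\tilde g,1)$, which does not increase its error. Since $|x_v|\le g_v$,
$$\Big|\frac{\tilde x_v}{\tilde g_v}-\frac{x_v}{g_v}\Big|\le|\tilde x_v-x_v|+|\tilde g_v-g_v|\le\zeta.$$
This closes the induction.

Here $\log(1/\eta)=O(\Lambda)$, so the $J+1$ stages have total depth $O(\Lambda^5)$. Running the solves of each stage in parallel, and storing all fields and random features, takes width $O(D^2(J+1))=O(d^2\Lambda^7)$. One further solve with $\tau=t$ proves the statement about $R_t^{\mathcal B}$.

*The heat kernel.* Choose $m=\Theta(\log(1/\epsilon))$ and $p$ so that the rational approximation has error at most $\epsilon/2$. With $Y=R^{\mathcal B}_{t/m}$, this gives $\|\mathcal H_{\mathcal B}(t)-p(Y)\|\le\epsilon/2$. Since $|p|\le2$ on $[0,1]$, expansion in Chebyshev polynomials shows that its coefficients have size at most $e^{O(m)}$.

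Let $\tilde Y$ be the solver for $Y$ with relative error $\eta'$. Both operators are contractions, so $\|\tilde Y^i-Y^i\|\le i\eta'$. Thus $\|p(\tilde Y)-p(Y)\|\le\epsilon/2$ for some $\eta'$ with $\log(1/\eta')=O(m)$.

The network applies $T=p(\tilde Y)$ by Horner's rule, using at most $m$ solves. By (8), this takes $O(K(J+3)^2m^2)=O(\Lambda^5)$ layers. Every coefficient used depends only on $N,d,t,\epsilon,\delta$. ∎

**Proof of Corollary 4.3.** Fix exact fields for which the event in the preceding proof holds, with $\delta=1/4$. Keep only the last phase of that proof, with error $\epsilon/2$. By Lemma 2.1, its preconditioners are sums of linear BuNN layers. Their number and width are within the stated bounds. It remains to replace the applications of $P_{\mathcal B}$.

Choose vectors $\theta_v\in\mathbb R^{\Delta+1}$ such that any $\Delta+1$ or fewer are linearly independent, and put $\Phi_v=\theta_v\otimes I_d$. For each $u$, we can then choose $\Psi_u$ with $\Psi_u^T\Phi_u=0$ and $\Psi_u^T\Phi_v=O_{uv}$ for every neighbour $v$. For $u\ne v$, we have $\mathcal H(s,u,v)=sP(u,v)+O(s^2)$. The operator with blocks $s^{-1}\mathcal H(s,u,v)\Psi_u^T\Phi_v$ therefore tends to $P_{\mathcal B}$ as $s\to0$.

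After rescaling $\Phi$ and $\Psi$, Lemma 2.1 makes this operator a BuNN layer of width $O(d\Delta)$. The network depends polynomially on $P_{\mathcal B}$, so a small enough $s$ adds error at most $\epsilon/2$. ∎

### B.4 A single layer: proof of Theorem 4.4

Rescale the signal at each node $v$ by $\sqrt{d_v}$. This makes the inner product Euclidean, commutes with node maps, and preserves domination. Let $H$ be the rescaled heat kernel, so that $\|H\|\le1$.

*Unbounded width.* Let $\mathcal Z$ be the set of block matrices $Z(u,v)=U_uV_v^T$, where $U_u,V_v$ are contractions with $d$ rows and a common number of columns. These are the off-diagonal corners of positive semidefinite $2nd\times2nd$ matrices whose $d\times d$ diagonal blocks are at most $I$. Hence $\mathcal Z$ is convex and compact. Let $H\circ Z$ have blocks $H(u,v)Z(u,v)$. We claim that some $Z\in\mathcal Z$ satisfies
$$\Big\|T-\frac1{2\epsilon}H\circ Z\Big\|\le\frac\epsilon2.\tag{9}$$
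Write $\|\cdot\|_p$ for the Schatten norms. By the minimax theorem, it suffices to find, for each $\rho$ with $\|\rho\|_1\le1$, some $Z\in\mathcal Z$ with $\operatorname{tr}\rho^T(T-\frac1{2\epsilon}H\circ Z)\le\epsilon/2$.

The singular value decomposition of $\rho$, followed by polar decomposition at each node, gives
$$\rho(u,v)=A_uU_uV_v^TB_v.$$
Here $U_u,V_v$ are contractions and $A_u,B_v\succeq0$. The numbers $\alpha_u=\|A_u\|_2$ and $\beta_v=\|B_v\|_2$ satisfy $\sum\alpha_u^2\le1$ and $\sum\beta_v^2\le1$. Take $Z(u,v)=U_uV_v^T$, and put
$$c_{uv}=\operatorname{tr}\rho(u,v)^TZ(u,v)=\|A_u^{1/2}Z(u,v)B_v^{1/2}\|_2^2.$$
Hölder's inequality with exponents $4,2,4$ gives
$$\|\rho(u,v)\|_1\le\sqrt{\alpha_u\beta_vc_{uv}}\le\frac\epsilon2\alpha_u\beta_v+\frac{c_{uv}}{2\epsilon}.$$
By domination,
$$\operatorname{tr}\rho^T\Big(T-\frac{H\circ Z}{2\epsilon}\Big)\le\sum_{u,v}H(u,v)\Big(\|\rho(u,v)\|_1-\frac{c_{uv}}{2\epsilon}\Big)\le\frac\epsilon2\sum_{u,v}H(u,v)\alpha_u\beta_v\le\frac\epsilon2.$$
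This proves (9).

*Reducing the width.* We use a random projection, as Lee & Shraibman (2009) do for approximate rank. Fix $Z(u,v)=U_uV_v^T$ satisfying (9). Let $\Gamma$ have $r$ rows and independent Gaussian entries of variance $1/r$. If $\Pi$ is an orthogonal projection of rank at most $2d$, and $r$ is a large enough multiple of $(d+\log n)/\epsilon^4$, then $\|\Pi(\Gamma^T\Gamma-I)\Pi\|\le\epsilon^2$ with probability at least $1-1/(2n^2)$ (Vershynin, 2018, Theorem 4.6.1).

Choose $\Gamma$ for which this holds, for every pair $u,v$, on the span of the rows of $U_u$ and $V_v$. Then $\Psi_u=\Gamma U_u^T/\sqrt2$ and $\Phi_v=\Gamma V_v^T/\sqrt2$ are contractions, and $\|2\Psi_u^T\Phi_v-Z(u,v)\|\le\epsilon^2$.

The operator with blocks $\epsilon^{-1}H(u,v)\Psi_u^T\Phi_v$ thus differs from $\frac1{2\epsilon}H\circ Z$ by blocks of norm at most $\frac\epsilon2H(u,v)$. This difference has operator norm at most $\epsilon/2$. Now apply (9) and Lemma 2.1. ∎

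### B.5 Negative results: proof of Proposition 4.5

(a) Number each cycle $1,\dots,4r$. Let $S$ consist of the nodes $1,\dots,r$ of every cycle, and $U$ of the nodes $2r+1,\dots,3r$. These sets are at distance $r+1$. Consider the $r$-dimensional space of inputs that are constant on each arc of $S$ and zero elsewhere.

Suppose $L\le r$ and $q<r$. The $q$ averages are continuous functions of the input. By the Borsuk–Ulam theorem, some unit input $x$ in this space produces the same averages as $-x$. By induction, after $i$ rounds the two runs agree at all nodes farther than $i$ from $S$. Their outputs therefore agree on $U$.

The targets $\pm\mathcal H(6r^2)x$ are opposite. Averaging $x$ over each cycle gives a signal whose restriction to $U$ has norm $1/4$. Each cycle has spectral gap $1-\cos(\pi/(2r))\ge1/(2r^2)$. So the targets have norm at least $1/4-e^{-3}>1/5$ on $U$, and one of the two errors exceeds $1/5$.

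(b) Place $\mathsf G_r$ inside the complete graph. Let both restriction maps be $I_2$ on the edges of $\mathsf G_r$, and $\operatorname{diag}(1,0)$ on all other edges. Then $\mathcal L_{\mathcal F}$ acts as the Laplacian of the complete graph on the first coordinate, and as $\frac2{n-1}\mathcal L_{\mathsf G_r}$ on the second. At time $t=3r^2(n-1)\le n^2$, its heat kernel on the second coordinate is the target of part (a).

On the complete graph, $\mathcal L$ and every $\mathcal H(s)$ are linear combinations of the identity and the global average. Each layer of the network therefore uses at most one round on $\mathsf G_r$ and at most one global average per channel. By part (a), depth times width is at least $r=\sqrt n/2$. ∎
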